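# Minimax estimation of large covariance matrix functions and their inverses under conditional functional sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Qiao and Wang (2025) gave convergence rates for the sparse idiosyncratic covariance in two functional factor models, and for the inverse covariance when it has bounded rank. We find the minimax rates of both problems for infinite-dimensional curves. The loss is an operator norm that measures error relative to the variance in each direction, down to any level $\kappa$, and the inverse is regularized at that level. With $p$ curves of effective dimension $d$, effective sample size $N$ and $\ell_q$ sparsity $s$, the rate is
$$s(\log p/N)^{(1-q)/2}+s^{1/(2-q)}(d/N)^{(1-q)/(2-q)}.$$
For the inverse, functional factors add one further term, which is also sharp. Under exact sparsity the second term is $\sqrt{sd/N}$, whereas pairwise thresholding pays at least $s\sqrt{d/N}$. In the original losses we remove the term $p^{-1/2}$ and the kernel condition on the inverse. The main tool is a bound for masked sample covariance operators that holds for all sparse masks at once.

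## 1 Introduction

Panels of curves, such as the intraday returns of many stocks or the mortality profiles of many countries, are now routinely recorded. Let $y_t=(y_{t1},\dots,y_{tp})^{\mathrm T}$, $t=1,\dots,n$, be centred observations with components in $\mathbb H=L_2(\mathcal U)$. Their covariance matrix function $\Sigma_y$ is a $p\times p$ array of operators. This array and its inverse enter risk measurement, regression and classification, and estimating them for large $p$ requires structure.

Li, Qiao and Wang (2025), LQW below, write $y_t=\chi_t+\varepsilon_t$ with uncorrelated common and idiosyncratic parts, so that $\Sigma_y=\Sigma_\chi+\Sigma_\varepsilon$. They study two functional factor models (FFMs). The first (Guo et al., 2026) has $r$ functional factors and a real loading matrix,
$$\chi_t(\cdot)=Bf_t(\cdot).\tag{1}$$
The second (Hallin et al., 2023) has $r$ scalar factors and functional loadings,
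$$\chi_t(\cdot)=Q(\cdot)\gamma_t.\tag{2}$$
Up to variance weights of constant order, their sparsity condition is
$$\max_i\sum_j\|\Sigma_{\varepsilon,ij}\|_{\mathcal S}^q\le s_p,\qquad q\in[0,1),\tag{3}$$
where $\|\cdot\|_{\mathcal S}$ is the Hilbert–Schmidt norm. Their DIGIT and FPOET estimators combine the POET method of Fan et al. (2013) with functional thresholding (Fang et al., 2024). Their Theorems 4 and 4′ estimate $\Sigma_\varepsilon$ in the functional matrix $\ell_1$ norm at the rate
$$s_p\varpi^{1-q},\qquad \varpi=\mathcal M_\varepsilon\sqrt{\log p/n}+p^{-1/2},\tag{4}$$
where $\mathcal M_\varepsilon$ measures serial dependence. Their Theorems 6 and 6′ give this rate for the Moore–Penrose inverse $\Sigma_y^\dagger$, assuming finite-dimensional curves and $\operatorname{Ker}\Sigma_\varepsilon=\operatorname{Ker}\Sigma_\chi$. Under their conditions the rank of $\Sigma_y$ stays bounded as $p$ grows. Their Remark 3.3(ii) asks whether these two requirements can be relaxed.

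The obstacle is that (4) is an absolute error bound. It says little about directions of small variance, and these dominate the inverse. Fix $\kappa\in(0,1]$, which may tend to zero, and put
$$D=\operatorname{diag}(\Sigma_{y,11},\dots,\Sigma_{y,pp}),\quad D_\kappa=D+\kappa I,\quad A^\circ=D_\kappa^{-1/2}AD_\kappa^{-1/2},\quad \Omega=(\Sigma_y+\kappa I)^{-1}.$$
We study the operator norm losses
$$\mathcal L_\varepsilon=\|(\widehat\Sigma_\varepsilon-\Sigma_\varepsilon)^\circ\|,\qquad \mathcal L_\Omega=\|D_\kappa^{1/2}(\widehat\Omega-\Omega)D_\kappa^{1/2}\|.$$
At $\kappa=1$ they are equivalent to the usual operator norm losses. For small $\kappa$, (4) gives only $\mathcal L_\varepsilon=O_p(s_p\varpi^{1-q}/\kappa)$.

Among related work, Leng et al. (2024) apply functional shrinkage with operator-valued loadings, and Li, Qiao, Wu and Dette (2025) obtain entrywise Hilbert–Schmidt bounds under finite moments. Al-Ghattas et al. (2024) study minimax estimation of a single structured covariance operator. For scalar data, Cai and Zhou (2012) prove that thresholding is minimax for sparse covariance matrices. Fan et al. (2024) treat weak factors, and Chai and Fan (2024) give Frobenius bounds without pervasiveness. We know of no earlier minimax result in operator norm for row-sparse covariance arrays whose entries have growing dimension, even without factors.

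The paper makes four contributions. First, we determine the minimax rate for $\mathcal L_\varepsilon$ in both FFMs, with an estimator that does not use $r$, $q$ or the sparsity level. Second, we show that the optimality of thresholding does not extend from scalars to curves: every pairwise rule can lose a factor $\sqrt s$. Third, we determine the minimax rates for $\mathcal L_\Omega$ with no kernel or finite-dimensionality condition. The two FFMs differ here. Fourth, in the losses of LQW we replace $\varpi$ by $\sqrt{M\log p/n}$, where $M$ is the corresponding measure of dependence.

Section 2 constructs the estimators and Section 3 states the results. Sections 4 and 5 give applications and limitations. Proofs are in the Appendix.

We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\mathcal N}$ for the operator, Frobenius and trace norms, and $\preceq$ for the order of self-adjoint operators. For an array of operators, $\|A\|_{\max}=\max_{i,j}\|A_{ij}\|$ and $\|A\|_\infty=\max_i\sum_j\|A_{ij}\|$. Further, $\|A\|_{\mathcal S,\max}=\max_{i,j}\|A_{ij}\|_{\mathcal S}$ and $\|A\|_{\mathcal S,1}=\max_j\sum_i\|A_{ij}\|_{\mathcal S}$. We take $p\ge3$, $[p]=\{1,\dots,p\}$ and $0^0=0$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ depend only on the constant $K\ge4$ of Section 3.1.

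## 2 Methodology

Let $\widehat\Sigma_y^{\mathcal S}=n^{-1}\sum_ty_t\otimes y_t$. The tuning uses a bound $M\ge1$ on the serial dependence and a bound $d\ge1$ on the effective dimension, both defined in Section 3.1. Put
$$N=n/M,\qquad \tau=\sqrt{\log p/N},\qquad \delta=\sqrt{d/N},\qquad \rho_k=k\tau+\sqrt k\,\delta .$$

### 2.1 Separating the common and idiosyncratic components

In both FFMs, $\chi_t$ is fixed by a projection whose entries are of order $1/p$. This is an incoherence property in the sense of Chandrasekaran et al. (2011). We search for a filter with entries of this size that removes the common part. The search alternates with thresholding at geometrically decreasing levels, a schedule taken from Netrapalli et al. (2014).

The inputs are a self-adjoint array $X$, numbers $\mu\ge2$ and $\lambda>0$, and a convex set $\mathcal W\subset\mathcal W_\mu=\{W:\|W\|_{\max}\le\mu/p\}$. We also choose a norm $|\cdot|$ on entries, either the operator or the Hilbert–Schmidt norm. Let $|\cdot|_{\max}$ and $|\cdot|_\infty$ be the largest entry and the largest row sum in this norm.

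Let $h_0$ be the least positive integer with $2^{h_0}\lambda\ge\mu$. Set $\lambda_h=2^{h_0-h}\lambda$ and $S_0=0$. For $h=1,\dots,h_0$, compute
$$W_h\in\arg\min_{W\in\mathcal W}|(I-W)(X-S_{h-1})|_\infty,\qquad \widetilde S_h=S_{h-1}+(I-W_h)(X-S_{h-1}).$$
Obtain $S_h$ from $(\widetilde S_h+\widetilde S_h^*)/2$ by deleting the entries of norm at most $\lambda_h/2$. The output is $(\bar S,\widehat W)=(S_{h_0},W_{h_0})$.

**Proposition 1.** *Let $X=L+S+E$ with self-adjoint terms. Suppose that $PL=L$ for some $P\in\mathcal W$, that $|S|_{\max}\le\mu$, and that $\max_i\sum_j|S_{ij}|^q\le s$. Put $C_\mu=12(1+\mu)(1+2\mu)$. If $C_\mu|E|_{\max}\le\lambda$ and $C_\mu s\le p\lambda^q$, then*
$$|\bar S-S|_{\max}\le\lambda,\qquad |\bar S-S|_\infty\le s\lambda^{1-q},\qquad |(I-\widehat W)L|_{\max}\le\lambda .$$

### 2.2 Estimating the idiosyncratic covariance

An entry of growing dimension can be invisible on its own and still be visible together with other entries. We therefore use a norm that examines many entries at once. A *$k$-mask* is a set $G\subset[p]^2$ with at most $k$ elements in each row and each column. Let $A_G$ keep the entries of $A$ in $G$ and delete the others, and define
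$$\|A\|_{(k)}=\max\{\|A_G\|:G\text{ is a }k\text{-mask}\}.$$

**Proposition 2.** *(i) $\|A\|_{(k)}\le k\|A\|_{\max}$. If $A$ is self-adjoint, both $\|A\|_{(k)}$ and $\|A\|$ are at most $\|A\|_\infty$. (ii) For $W\in\mathcal W_\mu$, $\|(I-W)A(I-W)^*\|_{(k)}\le(1+\mu)^2\|A\|_{(k)}$.*

Part (ii) holds for every filter, so the filter may depend on the data. Let $\widehat D_\kappa$ be the diagonal array with entries $\widehat D_{\kappa,i}=\widehat\Sigma^{\mathcal S}_{y,ii}+\kappa I$. Given constants $\mu,C_1,C_2$, the estimator has three steps.

*Step 1.* Apply Section 2.1 to $X=\widehat D_\kappa^{-1/2}\widehat\Sigma_y^{\mathcal S}\widehat D_\kappa^{-1/2}$, with the operator norm on entries and $\lambda=C_1\rho_1$. For model (2) take $\mathcal W=\mathcal W_\mu$. For model (1) take those $W\in\mathcal W_\mu$ with $W_{ij}=w_{ij}\widehat D_{\kappa,i}^{-1/2}\widehat D_{\kappa,j}^{1/2}$ for real $w_{ij}$.

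*Step 2.* Filter on both sides: $\check S=\bar S+(I-\widehat W)(X-\bar S)(I-\widehat W)^*$.

*Step 3.* Put $\bar k=\lfloor\min\{p^{2/3},(2\rho_1)^{-2}\}\rfloor$. Call a self-adjoint array $S'$ *$k$-feasible* if it has at most $k$ nonzero entries in each row and
$$\|\check S-S'\|_{(l)}\le C_2\rho_l\quad\text{for all integers }k\le l\le\bar k .$$
Let $\widehat S$ be $k$-feasible with the least possible $k\in[\bar k]$, or zero if there is no such $k$. Set $\widehat\Sigma_\varepsilon=\widehat D_\kappa^{1/2}\widehat S\widehat D_\kappa^{1/2}$.

**Remark 2.1.** Compressing to the span of the observed curves increases none of these norms. All the problems above are therefore finite-dimensional, and the minima are attained. Step 1 consists of convex programs and thresholding, while Step 3 is combinatorial. Its choice of $k$ follows Lepski (1991). A search over submatrices was used for sparse spiked covariance matrices by Cai et al. (2015).

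### 2.3 Estimating the inverse

Given an estimate $\widehat L$ of the standardized common covariance, set
$$\widehat\Sigma_y=\widehat D_\kappa^{1/2}(\widehat L+\widehat S)\widehat D_\kappa^{1/2},\qquad\widehat\Omega=(\widehat\Sigma_y+\kappa I)^{-1},$$
with $\widehat\Omega=0$ if the inverse does not exist.

For model (2), $\widehat L$ is the part of the spectral decomposition of $X-\widehat S$ with eigenvalues at least $p/\mu$.

In model (1), $\Sigma_\chi$ may have infinite rank and no eigengap. Here we use an independent copy of the sample. For independent and identically distributed observations, this just means splitting the sample in half. Let $X'$ be the sample covariance of the copy, standardized by the same $\widehat D_\kappa$, and put $\widehat L=\widehat W(X'-\widehat S)\widehat W^*$.

## 3 Theory

### 3.1 Assumptions

For each $t$, $\chi_t$ and $\varepsilon_t$ are centred and uncorrelated, with covariances that do not depend on $t$.

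**Assumption 1.** (i) $\max_i\operatorname{tr}\Sigma_{y,ii}\le K$. (ii) There are independent variables $\xi_1,\xi_2,\dots$ with mean zero, variance one and sub-Gaussian norm at most $K$, whose closed linear span contains every $\langle x,\chi_t\rangle$ and $\langle x,\varepsilon_t\rangle$. (iii) For $z=\chi$ and $z=\varepsilon$, and all $x_1,\dots,x_n\in\mathbb H^p$,
$$\operatorname{Var}\Big(\sum_t\langle x_t,z_t\rangle\Big)\le M\sum_t\operatorname{Var}\langle x_t,z_t\rangle.$$

**Assumption 2.** (i) $\max_i\operatorname{tr}\{\Sigma_{y,ii}(\Sigma_{y,ii}+\kappa I)^{-1}\}\le d$. (ii) $\max_i\sum_j\|\Sigma^\circ_{\varepsilon,ij}\|^q\le s$ for some $q\in[0,1)$ and $s\ge1$. (iii) $\Sigma_\varepsilon\preceq KD$.

**Assumption 3.** Model (1) holds with $r\le K$, $B^{\mathrm T}B=pI_r$, $\|B\|_{\max}\le K$ and $\iint\Sigma_f(u,v)\Sigma_f(u,v)^{\mathrm T}\,du\,dv\succeq I_r/K$. Also $\Sigma_{y,jj}\preceq K(\Sigma_{y,ii}+\kappa I)$ for all $i,j$.

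**Assumption 3′.** Model (2) holds with $\operatorname{Cov}(\gamma_t)=I_r$ and $Q^*D_\kappa^{-1}Q\succeq(p/K)I_r$. The number $r$ may grow.

**Assumption 4.** $D_\kappa/K\preceq\Sigma_\varepsilon+\kappa I\preceq KD_\kappa$.

Assumption 1(ii) covers jointly Gaussian processes and linear processes whose innovations have independent sub-Gaussian scores. It is more specific than the sub-Gaussian condition of LQW; see Remark 3.2. For stationary series, Parseval's identity gives Assumption 1(iii) with $M$ at most twice the larger of the functional stability measures of the factors and the errors.

Assumption 2(iii) bounds the idiosyncratic correlation operator, and Assumption 4 is needed only for the inverse. At $\kappa=1$ we have $I\preceq D_1\preceq(K+1)I$. Assumptions 2(i), 2(ii), 3 or 3′, and 4 then follow from those of LQW, with $d=O(1)$ and $s=\max(s_p,1)$.

### 3.2 Convergence of the estimated idiosyncratic covariance

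**Proposition 3.** *Under Assumptions 1, 2(i) and 2(iii), with probability at least $1-4p^{-3}$,*
$$\Big\|\Big(n^{-1}\sum_t\varepsilon_t\otimes\varepsilon_t-\Sigma_\varepsilon\Big)^\circ\Big\|_{(k)}\le C\big(k\tau+\sqrt k\,\delta\big)\quad\text{for all }k\text{ with }2\sqrt k\,\delta+\tau\le1 .$$

Levina and Vershynin (2012) and Chen et al. (2012) treat a fixed mask on a scalar covariance matrix. Proposition 3 allows the mask to depend on the data, and the dimension of the entries is still multiplied by only $\sqrt k$. Define
$$\omega=\max\Big\{\sqrt{\frac{\log p}N},\ \Big(\frac d{Ns}\Big)^{1/(2-q)}\Big\},\qquad \psi=s\,\omega^{1-q}.$$
Within a factor of two, $\psi$ is the rate displayed in the abstract.

**Theorem 1.** *Suppose that Assumptions 1, 2 and either 3 or 3′ hold. There are constants $\mu,C_1,C_2,c,C$, depending only on $K$, such that if*
$$\psi\le c\qquad\text{and}\qquad s\omega^{-q}\le cp^{2/3},\tag{5}$$
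*then $\mathcal L_\varepsilon\le C\psi$ with probability at least $1-1/p$.*

**Remark 3.1.** (i) For $q=0$ the rate is $s\sqrt{\log p/N}+\sqrt{sd/N}$. If the eigenvalues of each $\Sigma_{y,ii}$ decay as $j^{-2\alpha}$, then $d\asymp\kappa^{-1/(2\alpha)}$. In the same loss, (4) gives only $sd^{2\alpha}\varpi$.

(ii) Since $s\omega^{-q}=\psi/\omega$, the second condition in (5) follows from the first when $\omega\ge p^{-2/3}$. This can always be arranged by enlarging $M$.

(iii) If $d\le K\log p$, Assumption 2(iii) can be dropped from Theorem 1 and from Theorem 3′ below. In that case $\bar S$ already attains the rate, so Steps 2 and 3 can be omitted.

The next result uses the norms of LQW.

**Theorem 2.** *Suppose that Assumption 1 and (3) hold, that $\log p\le N$, and that $P\Sigma_\chi=\Sigma_\chi$ for some $P\in\mathcal W_K$. Apply Section 2.1 to $\widehat\Sigma_y^{\mathcal S}$ with the Hilbert–Schmidt norm, $\mu=K$ and $\mathcal W=\mathcal W_K$, and call the output $\bar\Sigma_\varepsilon$. If $\lambda\ge C\tau$ and $Cs_p\le p\lambda^q$, then with probability at least $1-1/p$,*
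$$\|\bar\Sigma_\varepsilon-\Sigma_\varepsilon\|_{\mathcal S,\max}\le\lambda,\qquad\|\bar\Sigma_\varepsilon-\Sigma_\varepsilon\|_{\mathcal S,1}\le s_p\lambda^{1-q}.$$

**Remark 3.2.** (i) If $s_p\le cp\tau^q$, the rate is $s_p(M\log p/n)^{(1-q)/2}$, however large $n$ is relative to $p$. Otherwise, for $q>0$, one takes $\lambda$ of order $(s_p/p)^{1/q}$. This is $O(1/p)$ whenever (4) tends to zero.

(ii) The condition on $P$ holds if $\chi_{ti}=A_if_t$ for bounded operators with $A_i^*A_i\preceq(K/p)\sum_jA_j^*A_j$. Indeed, every $x$ in the closed range of the loading operator satisfies $\|x_i\|^2\le(K/p)\|x\|^2$, so the orthogonal projection onto that range lies in $\mathcal W_K$. Thus one estimator covers both FFMs and operator-valued loadings of infinite rank, with no model selection.

(iii) Proposition 1 is deterministic. Combined with LQW's own bound on $\|\widehat\Sigma_y^{\mathcal S}-\Sigma_y\|_{\mathcal S,\max}$, it removes $p^{-1/2}$ in the same way under their tail condition.

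### 3.3 Convergence of the estimated inverse

For model (1), let $m\ge1$ bound the effective number of common directions:
$$\operatorname{tr}\{\Sigma_\chi(\Sigma_y+\kappa I)^{-1}\}\le m.\tag{6}$$

**Theorem 3.** *Under Assumptions 1, 2, 3 and 4, conditions (5) and (6), and $m\le cN$, we have $\mathcal L_\Omega\le C(\psi+\sqrt{m/N})$ with probability at least $1-1/p$.*

**Theorem 3′.** *Under Assumptions 1, 2, 3′ and 4 and condition (5), we have $\mathcal L_\Omega\le C\psi$ with probability at least $1-1/p$.*

If the eigenvalues of $\Sigma_f$ decay as $j^{-2\alpha}$, one can take $m\asymp(p/\kappa)^{1/(2\alpha)}$. For the Moore–Penrose inverse we obtain the following result, which covers both FFMs and has no kernel condition.

**Corollary 1.** *Suppose that Assumption 1 and (3) hold with $s_p\ge1$, that $\|\Sigma_\varepsilon\|\le K$ and $\|\Sigma_y^\dagger\|\le K$, and that the nonzero eigenvalues of $\Sigma_\chi$ are at least $p/K$. If $s_p\tau^{1-q}\le c$ and $s_p\tau^{-q}\le cp^{2/3}$, then an estimator of $\Sigma_y^\dagger$ has operator norm error at most $Cs_p\tau^{1-q}$ with probability at least $1-1/p$.*

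### 3.4 Lower bounds

Let $\mathcal P$ be the class of models satisfying Assumptions 1, 2, 3, 4 and (6). Let $\mathcal P'$ be the class satisfying Assumptions 1, 2, 3′ and 4.

**Theorem 4.** *Fix $\eta\in(0,1/2)$ and let $p$ be large in terms of $\eta$. Let $M,N,d,m$ be positive integers, and suppose that $2\le d\le2/\kappa$, $s\ge4$, $\psi\le1$ and $s\omega^{-q}\le p^{1/2-\eta}$. There is $c_\eta>0$ such that the following hold for every estimator, even one that uses an independent copy of the sample.*

*(i) For each of $\mathcal L=\mathcal L_\varepsilon$ and $\mathcal L=\mathcal L_\Omega$, $\ \sup_{\mathcal P\cap\mathcal P'}\mathbb P(\mathcal L\ge c_\eta\psi)\ge1/7$.*

*(ii) If $3\le m\le\min(p,N)$, then $\sup_{\mathcal P}\mathbb P\{\mathcal L_\Omega\ge c_\eta(\psi+\sqrt{m/N})\}\ge1/7$.*

*(iii) Let $\kappa=1$ and $d=2$. In some model satisfying the assumptions of Theorem 2 with $s_p=s$, the $\|\cdot\|_{\mathcal S,1}$ error is at least $c_\eta s\tau^{1-q}$ with probability at least $1/7$.*

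The rates of Theorems 1–3′ are therefore minimax in this range, including their logarithmic factors. The restriction on $d$ is natural, since the effective dimension never exceeds $K/\kappa$. For $M=1$ the least favourable observations are independent and Gaussian. For $M>1$ they are repeated in blocks, which Assumption 1 permits.

A *pairwise rule* observes the errors themselves and, for $i\ne j$, returns $g_{ij}\,n^{-1}\sum_t\varepsilon_{ti}\otimes\varepsilon_{tj}$. Here $g_{ij}=g\{(\varepsilon_{ti},\varepsilon_{tj})_{t\le n}\}\in[0,1]$ for an arbitrary measurable $g$, which may depend on $n,p,s,d,\kappa$. The diagonal is unrestricted. This includes hard, soft and SCAD thresholding in any norm, with any threshold computed from the pair of series.

**Proposition 4.** *Let $q=0$, $M=1$ and $16\le s^2\le\min(p,n/d)$, where $d$ is an integer with $2048\le d\le2/\kappa$. Every pairwise rule satisfies $\sup_{\mathcal P\cap\mathcal P'}\mathbb P(\mathcal L_\varepsilon\ge c\,s\sqrt{d/n})\ge1/64$, with an absolute constant $c>0$.*

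This exceeds $\psi$ by a factor of order $\min\{\sqrt s,\sqrt{d/\log p}\}$.

## 4 Applications

### 4.1 Idiosyncratic risk of functional portfolios

Under Assumption 4, the event in Theorem 1 gives
$$\sup_{w\ne0}\left|\frac{\langle w,(\widehat\Sigma_\varepsilon+\kappa I)w\rangle}{\langle w,(\Sigma_\varepsilon+\kappa I)w\rangle}-1\right|\le CK\psi .$$
The penalized idiosyncratic risk is thus estimated with small relative error for every allocation $w\in\mathbb H^p$. This includes allocations chosen from the data, and it needs no bound on gross exposure.

### 4.2 Regression and discriminant directions

Ridge versions of both directions have the form $\beta=\Omega g$, where $g$ is a cross-covariance or a difference of means. For $\widehat\beta=\widehat\Omega g$ we have $\|D_\kappa^{1/2}(\widehat\beta-\beta)\|\le\mathcal L_\Omega\|D_\kappa^{-1/2}g\|$. Theorems 3 and 3′ therefore control the error due to covariance estimation without truncating the curves.

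## 5 Discussions

Three limitations remain. When $d$ is much larger than $\log p$, we do not know whether $\psi$ can be attained in polynomial time; Proposition 4 excludes only pairwise rules. Theorem 3 needs an independent second sample, so the inverse for a single dependent series with infinite-dimensional factors is not covered. Finally, the lower bounds concern the sparse range $s\omega^{-q}\le p^{1/2-\eta}$, and we claim no optimality outside it.

# Appendix

## A Proofs of the results in Section 2

### A.1 Proof of Proposition 1

We show by induction that
$$|S_{h,ij}-S_{ij}|\le\min(|S_{ij}|,\lambda_h)\quad\text{for all }i,j.\tag{A.1}$$
This implies $|S_h-S|_\infty\le s\lambda_h^{1-q}$. It holds for $h=0$ because $\lambda_0\ge\mu$.

Assume (A.1) for $h-1$. Put $\Delta=S-S_{h-1}$ and $a=|\Delta|_\infty/p+|E|_{\max}$. The hypotheses give $a\le3\lambda_h/C_\mu$. For every $W\in\mathcal W$ we have $|(I-W)(\Delta+E)|_\infty\le(1+\mu)pa$. Since $X-S_{h-1}=L+\Delta+E$ and $(I-P)L=0$, comparing $W_h$ with $P$ gives
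$$|(I-W_h)L|_\infty\le2(1+\mu)pa .$$
Now $L=LP^*$ and $\|P\|_{\max}\le\mu/p$, so
$$|(I-W_h)L|_{\max}\le2\mu(1+\mu)a\le\lambda_h .$$

Next, $\widetilde S_h-S=(I-W_h)L-W_h\Delta+(I-W_h)E$. The column sums of $\Delta$ equal its row sums, so
$$|\widetilde S_h-S|_{\max}\le(1+\mu)(1+2\mu)a\le\lambda_h/4 .$$
Symmetrizing preserves this bound. A retained entry has $|S_{ij}|>\lambda_h/4$ and error at most $\lambda_h/4$. A deleted entry has error $|S_{ij}|\le3\lambda_h/4$. This proves (A.1), and $h=h_0$ gives the three claims. ∎

### A.2 Proof of Proposition 2

Part (i) follows from Schur's bound $\|A\|^2\le\|A\|_\infty\|A^*\|_\infty$, applied to $A_G$ and to $A$.

For (ii), read indices modulo $p$ and write $(WA)_{ij}=\sum_{l=0}^{p-1}W_{i,i+l}A_{i+l,j}$. If $G$ is a $k$-mask, so is $G_l=\{(i+l,j):(i,j)\in G\}$. The $l$th term, restricted to $G$, is obtained from $A_{G_l}$ by permuting rows and multiplying by a diagonal array of norm at most $\mu/p$. Hence $\|WA\|_{(k)}\le\mu\|A\|_{(k)}$. Since $\|A^*\|_{(k)}=\|A\|_{(k)}$, the same bound holds for $AW^*$. ∎

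## B Proofs of the results in Section 3

### B.1 Technical lemmas

The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, for a real matrix $\Xi$ and $\xi$ as in Assumption 1(ii), the variable $Y=\xi^{\mathrm T}\Xi\xi-\mathbb E\,\xi^{\mathrm T}\Xi\xi$ satisfies
$$\mathbb P(|Y|>t)\le2\exp\{-c\min(t^2/\|\Xi\|_{\mathrm F}^2,\ t/\|\Xi\|)\}.$$
We use its standard consequences
$$\|Y\|_{L^\ell}\le C(\sqrt\ell\,\|\Xi\|_{\mathrm F}+\ell\|\Xi\|)\quad(\ell\ge2),\qquad \mathbb Ee^Y\le e^{C\|\Xi\|_{\mathrm F}^2}\quad\text{if }\|\Xi\|\le c.\tag{B.1}$$
They extend to infinite sequences and $\Xi$ of finite rank by truncation and Fatou's lemma.

**Lemma B.1.** *Suppose that Assumption 1 holds. Let $z_t$ and $z_t'$ each be a fixed bounded linear image of $\chi_t$ or of $\varepsilon_t$, with $l$ components in a separable Hilbert space. Suppose that $\operatorname{Cov}(z_t)\preceq\operatorname{diag}(\Gamma_i)$ and $\operatorname{Cov}(z'_t)\preceq\operatorname{diag}(\Gamma'_j)$, where all $\Gamma_i,\Gamma_j'$ are nonnegative with norm at most one and trace at most $d'$, and $d'\ge1$. Put $E=n^{-1}\sum_t\{z_t\otimes z_t'-\mathbb E(z_t\otimes z_t')\}$.*

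*Let $A\in\mathbb R^{l\times l}$ have $\|A\|\le1$, and let $\nu(A)$ be its total number of nonzero rows and columns. With probability at least $1-e^{-x}$,*
$$\sup_{\|u_i\|,\|v_j\|\le1}\sum_{i,j}A_{ij}\langle u_i,E_{ij}v_j\rangle\le C\Big\{\|A\|_{\mathrm F}^2+\frac{\nu(A)d'+x}N\Big\}.$$
*If $l=1$ and $d'+\log p\le N$, then $\|E\|\le C\sqrt{(d'+\log p)/N}$ with probability at least $1-p^{-5}$.*

*Proof.* We use the variational method of Catoni and Giulini (2017), with the truncated Gaussian perturbations of Zhivotovskiy (2024). Denote the sum by $F(u,v)$. By monotone convergence it suffices to let all $u_i,v_j$ range over a fixed finite-dimensional subspace. Only $\nu(A)$ of these vectors enter $F$, and we set the others to zero.

Call $(u,v)$ admissible if every $\langle u_i,\Gamma_iu_i\rangle$ and $\langle v_j,\Gamma_j'v_j\rangle$ is at most $9$. For such a pair write $(\langle u_i,z_{ti}\rangle)_{t,i}=T\xi$ and $(\langle v_j,z'_{tj}\rangle)_{t,j}=T'\xi$. Assumption 1(iii) gives $\|T\|^2,\|T'\|^2\le9M$. Then $nF$ is the centred quadratic form of $\Xi=T^{\mathrm T}(I_n\otimes A)T'$, and
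$$\|\Xi\|\le9M,\qquad\|\Xi\|_{\mathrm F}^2\le9M\,\mathbb E\|(I_n\otimes A)T'\xi\|^2\le81Mn\|A\|_{\mathrm F}^2 .$$
By (B.1), $\mathbb Ee^{cNF(u,v)}\le e^{N\|A\|_{\mathrm F}^2}$ for a small $c$. Let $\pi$ be the law under which the $\nu(A)$ vectors are independent $\mathrm N(0,I/d')$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-x}$,
$$\log\int_{\text{admissible}}e^{cNF}\,d\pi\le N\|A\|_{\mathrm F}^2+x .$$

Now take any $u_i,v_j$ of norm at most one. Add to each an independent $g\sim\mathrm N(0,I/d')$ conditioned on $\langle g,\Gamma g\rangle\le2$, where $\Gamma$ is the corresponding operator. Call the resulting law $\varrho$. Each conditioning event is symmetric and has probability at least $1/2$.

It follows that $\varrho$ is carried by admissible pairs, since $1+\sqrt2\le3$. Bilinearity gives $\int F\,d\varrho=F(u,v)$. Also $\mathrm{KL}(\varrho\,\|\,\pi)\le\nu(A)(\log2+d'/2)$. The Gibbs variational inequality therefore yields
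$$cNF(u,v)\le2\nu(A)d'+N\|A\|_{\mathrm F}^2+x .$$
For the last claim take $A=\sqrt{(d'+\log p)/N}$ and $x=5\log p$. ∎

**Lemma B.2.** *Let $\alpha,\alpha'$ lie in a subspace of a Euclidean space and $\beta,\beta'$ in its orthogonal complement. Put $\Delta=\alpha\beta^{\mathrm T}+\beta\alpha^{\mathrm T}$, define $\Delta'$ likewise, and suppose that both have norm less than one. If $f_\Delta$ is the density of $\mathrm N(0,I+\Delta)$, then*
$$\int f_\Delta f_{\Delta'}/f_0=(1-\langle\alpha,\alpha'\rangle\langle\beta,\beta'\rangle)^{-1}.$$

*Proof.* The Gaussian integral equals $\det(I-\Delta\Delta')^{-1/2}$. Here $\Delta\Delta'=\langle\beta,\beta'\rangle\alpha\alpha'^{\mathrm T}+\langle\alpha,\alpha'\rangle\beta\beta'^{\mathrm T}$, and the two terms act on orthogonal subspaces. ∎

### B.2 Proof of Proposition 3

Let $E$ be the array in the statement. Apply Lemma B.1 to $z_t=z_t'=(KD_\kappa)^{-1/2}\varepsilon_t$, with $\Gamma_i=\Gamma_i'=\Sigma_{y,ii}^\circ$. Do this for every nonzero $A\in\tau\mathbb Z^{p\times p}$ with $\|A\|\le1$, taking $x=5N\|A\|_{\mathrm F}^2$. The failure probabilities sum to at most
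$$\Big(\sum_{z\in\mathbb Z}p^{-5z^2}\Big)^{p^2}-1\le e^{3p^{-3}}-1\le4p^{-3}.$$
Outside this event there is a constant $C_0$ such that, for all these $A$ and all $u_i,v_j$ of norm at most one,
$$\sum_{i,j}A_{ij}e_{ij}\le C_0\{\|A\|_{\mathrm F}^2+\nu(A)\delta^2\},\qquad e_{ij}=\langle u_i,E_{ij}v_j\rangle .\tag{B.2}$$

The rest is deterministic. As in Friedman, Kahn and Szemerédi (1989), we pass from bounds on all rectangles to a spectral bound. Fix $u,v$ and a $k$-mask $G$. Define $H_{ij}=\tau\lfloor|e_{ij}|/(2C_0\tau)\rfloor$ on $G$ and $H_{ij}=0$ elsewhere. On $G$,
$$2C_0H_{ij}\le|e_{ij}|\le2C_0(H_{ij}+\tau).$$

Let $H'\in\tau\mathbb Z^{p\times p}$ satisfy $0\le H'\le H$ entrywise and $\|H'\|\le1$. For $I_1,I_2\subset[p]$, let $A_{ij}=\operatorname{sign}(e_{ij})H'_{ij}$ on $I_1\times I_2$ and $A_{ij}=0$ elsewhere. Then $\|A\|\le1$, and the left side of (B.2) is at least $2C_0\|A\|_{\mathrm F}^2$. Hence
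$$\sum_{i\in I_1,\,j\in I_2}(H'_{ij})^2\le(|I_1|+|I_2|)\delta^2 .$$
For nonnegative unit vectors $a,b\in\mathbb R^p$, write $a_ib_j=\max(a_i,b_j)\min(a_i,b_j)$. The Cauchy–Schwarz inequality gives
$$(a^{\mathrm T}H'b)^2\le\sum_{(i,j)\in G}(a_i^2+b_j^2)\cdot\int_0^\infty\sum_{a_i^2>t,\ b_j^2>t}(H'_{ij})^2\,dt\le2k\cdot2\delta^2 .$$
Thus $\|H'\|\le1$ implies $\|H'\|\le2\sqrt k\,\delta$.

Build $H$ from zero by adding $\tau$ to one entry at a time. Each step raises the norm by at most $\tau$, and $2\sqrt k\,\delta+\tau\le1$. By induction, $\|H\|\le2\sqrt k\,\delta$. Therefore
$$\sum_{(i,j)\in G}a_ib_je_{ij}\le2C_0(2\sqrt k\,\delta+k\tau).$$
Every unit vector of $\mathbb H^p$ has the form $(a_iu_i)_i$. Taking the supremum over $a,b,u,v$ and $G$ completes the proof. ∎

### B.3 Proof of Theorem 1

We choose $\mu$, $C_1\ge1$ and $C_2$ large, in that order, and then choose $c$ small.

*Relations among the rates.* Put $k_0=s\omega^{-q}$ and $k_*=\lceil k_0\rceil$. Since $\psi\le1\le s$, we have $\omega\le1$, $k_0\ge1$ and $\psi=k_0\omega$. By the definition of $\omega$, we have $\tau\le\omega$ and $\delta\le\sqrt{k_0}\,\omega$, with equality in at least one. Hence
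$$\omega\le\rho_1\le2\psi,\qquad\psi\le\rho_{k_*}\le\rho_{2k_*}\le6\psi .$$
As $\sqrt l\,\rho_1\le\rho_l$ for $l\ge1$, condition (5) gives $2k_*\le\bar k$.

*The good event.* Apply the last claim of Lemma B.1 to each entry of the three sample covariances formed from $D_\kappa^{-1/2}\chi_t$ and $D_\kappa^{-1/2}\varepsilon_t$. Intersect these events with that of Proposition 3. The intersection has probability at least $1-7p^{-3}$, and we work on it from now on.

For small $c$ we have $D_\kappa/2\preceq\widehat D_\kappa\preceq2D_\kappa$. Standardizing by $\widehat D_\kappa$ instead of $D_\kappa$ therefore changes each entry norm, each mask norm and the operator norm by a factor of at most two. Let $L$ and $S$ be $\Sigma_\chi$ and $\Sigma_\varepsilon$ standardized by $\widehat D_\kappa$. Split the sample covariance as $X=X_{\chi\chi}+X_{\chi\varepsilon}+X_{\chi\varepsilon}^*+X_{\varepsilon\varepsilon}$. Then $\|L\|_{\max},\|S\|_{\max}\le2$, $\max_i\sum_j\|S_{ij}\|^q\le2^qs$, and
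$$\|X_{\chi\chi}-L\|_{\max}+\|X_{\chi\varepsilon}\|_{\max}+\|X_{\varepsilon\varepsilon}-S\|_{\max}\lesssim\rho_1,\qquad\|X_{\varepsilon\varepsilon}-S\|_{(l)}\lesssim\rho_l\quad(l\le\bar k).\tag{B.3}$$
If $d\le K\log p$, the second bound follows from the first and Proposition 2(i). Assumption 2(iii) is then not needed.

*Step 1.* We find $P\in\mathcal W$ that fixes every $\widehat D_\kappa^{-1/2}\chi_t$ and satisfies $PL=L$.

In model (2), $L=UU^*$ with $U=\widehat D_\kappa^{-1/2}Q$. The rows of $U$ satisfy $\|U_i\|^2\le2$, and $U^*U\succeq pI/(2K)$. So the projection $P=U(U^*U)^{-1}U^*$ and the operator $L^\dagger=U(U^*U)^{-2}U^*$ satisfy $\|P\|_{\max}\le4K/p$ and $\|L^\dagger\|_{\max}\le8K^2/p^2$.

In model (1), let $b_i^{\mathrm T}$ be the rows of $B$ and put $P_{ij}=p^{-1}b_i^{\mathrm T}b_j\,\widehat D_{\kappa,i}^{-1/2}\widehat D_{\kappa,j}^{1/2}$. Assumption 3 gives $\widehat D_{\kappa,j}\preceq4(K+1)\widehat D_{\kappa,i}$, so $\|P\|_{\max}\lesssim1/p$.

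In both cases $P\in\mathcal W$ for a large $\mu\ge4K$. By (B.3), (5) and $\lambda\ge\omega$, Proposition 1 applies. With $\Delta=S-\bar S$ and $F=I-\widehat W$, it gives
$$\|\Delta\|_\infty\lesssim k_0\rho_1,\qquad\|FL\|_{\max}\lesssim\rho_1 .$$
When $d\le K\log p$, the first bound is $O(\psi)$, as claimed in Remark 3.1(iii).

We next show that $Z=FP$ satisfies
$$\|Z\|_{\max}\lesssim\rho_1/p.\tag{B.4}$$
In model (2) this follows from $Z=(FL)L^\dagger$.

In model (1), let $w$ be the real matrix defining $\widehat W$, and let $z^{\mathrm T}$ be row $i$ of $(I-w)B$. Since $\|\widehat D_\kappa\|\lesssim1$, the bound on $FL$ gives $\|\sum_{a,b}z_a\Sigma_{f,ab}B_{jb}\|\lesssim\rho_1$ for each $j$. Multiply by $B_{je}/p$ and sum over $j$. This shows that $Y_e=\sum_az_a\Sigma_{f,ae}$ has $\|Y_e\|\lesssim\rho_1$ for each $e\in[r]$. Also $\|Y_e\|_{\mathcal N}\lesssim\|z\|$, because $\operatorname{tr}\Sigma_f=p^{-1}\operatorname{tr}\Sigma_\chi\le K$. Assumption 3 now gives
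$$\|z\|^2/K\le\sum_e\|Y_e\|_{\mathcal S}^2\le\sum_e\|Y_e\|\,\|Y_e\|_{\mathcal N}\lesssim\rho_1\|z\| .$$
Since $Z_{ij}=p^{-1}z^{\mathrm T}b_j\,\widehat D_{\kappa,i}^{-1/2}\widehat D_{\kappa,j}^{1/2}$, (B.4) follows.

*Step 2.* Because $P$ fixes the standardized common components,
$$\check S-S=F(X_{\varepsilon\varepsilon}-S)F^*+(F\Delta F^*-\Delta)+\{ZX_{\chi\chi}Z^*+ZX_{\chi\varepsilon}F^*+FX_{\chi\varepsilon}^*Z^*\}.$$
The entries of the second term have norm at most $(2\mu+\mu^2)\|\Delta\|_\infty/p$. By (B.3) and (B.4), those of the third have norm $O(\rho_1^2)$. Proposition 2 gives, for $k_*\le l\le\bar k$,
$$\|\check S-S\|_{(l)}\lesssim\rho_l+l^2\rho_1/p+l\rho_1^2\lesssim\rho_l+\sqrt l\,\rho_1\lesssim\rho_l .$$
The middle inequality uses $l\le p^{2/3}$ and $l\rho_1^2\le1$.

*Step 3.* Let $S^\star$ keep the entries of $S$ with norm above $2\omega$. It has at most $k_0$ nonzero entries in each row, and $\|S-S^\star\|_\infty\le2\psi\le2\rho_{k_*}$. Thus $S^\star$ is $k_*$-feasible for large $C_2$. It follows that $\widehat S$ is also $k_*$-feasible. The difference $\widehat S-S^\star$ is supported on a $2k_*$-mask, so
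$$\|\widehat S-S\|\le\|\widehat S-S^\star\|_{(2k_*)}+2\psi\le2C_2\rho_{2k_*}+2\psi\lesssim\psi .$$
Finally, $\mathcal L_\varepsilon\le2\|\widehat S-S\|$. ∎

### B.4 Proof of Theorem 2

Let $E=\widehat\Sigma_y^{\mathcal S}-\Sigma_y$. Take an orthonormal basis $(\phi_a)$ of $\mathbb H$ and put $\sigma_{ia}^2=\operatorname{Var}\langle\phi_a,y_{ti}\rangle$. The process $y_t$ satisfies Assumption 1(iii) with $2M$. As in Lemma B.1, $n\langle\phi_a,E_{ij}\phi_b\rangle$ is a centred quadratic form with $\|\Xi\|\le2M\sigma_{ia}\sigma_{jb}$ and $\|\Xi\|_{\mathrm F}^2\le2Mn\sigma_{ia}^2\sigma_{jb}^2$.

For $\ell=3\log p$, (B.1) gives $\|\langle\phi_a,E_{ij}\phi_b\rangle\|_{L^\ell}\lesssim\sigma_{ia}\sigma_{jb}\tau$. Sum the squares using Minkowski's inequality in $L^{\ell/2}$ and $\sum_a\sigma_{ia}^2\le K$. This shows that $\|E_{ij}\|_{\mathcal S}$ has $L^\ell$ norm $O(\tau)$. By Markov's inequality and a union bound, $\|E\|_{\mathcal S,\max}\lesssim\tau$ with probability at least $1-1/p$. Since $\|\Sigma_\varepsilon\|_{\mathcal S,\max}\le K$, Proposition 1 completes the proof. ∎

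### B.5 Proofs of Theorems 3 and 3′

Keep the event and the notation of Section B.3. Put $V=\kappa\widehat D_\kappa^{-1}$, $\Lambda=L+S+V$ and $\widehat\Lambda=\widehat L+\widehat S+V$. By Assumption 4, the spectrum of $S+V$ lies in $[1/(2K),2K]$. If $\widehat\Lambda$ is invertible, then $\mathcal L_\Omega\le2\|\widehat\Lambda^{-1}-\Lambda^{-1}\|$.

*Theorem 3.* Condition on the first sample. Put $T=I-Z$ and $R=\Lambda^{-1/2}T^{-1}$. By (B.4), $\|T-I\|\lesssim\psi$, and so $\|R\|\lesssim1$. The operators $\widehat W$ and $T$ agree on the range of $P$. In particular $\widehat WL\widehat W^*=TLT^*$.

Apply $R\widehat W\widehat D_\kappa^{-1/2}$ to the second sample. The common part then has covariance $\Lambda^{-1/2}L\Lambda^{-1/2}$, with norm at most one and trace at most $m$. The idiosyncratic part has covariance $R\widehat WS\widehat W^*R^*$, of bounded norm. Its trace is $O(d)$, because Assumption 2 gives
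$$\operatorname{tr}(\widehat WS\widehat W^*)\le2Kd\sum_{i,j}\|\widehat W_{ij}\|^2\le2K\mu^2d .$$
After scaling by a constant, apply Lemma B.1 with $l=1$ in the space $\mathbb H^p$. With conditional probability at least $1-3p^{-5}$,
$$\|R\widehat W(X'-L-S)\widehat W^*R^*\|\lesssim\psi':=\psi+\sqrt{m/N}.$$
Moreover,
$$\widehat\Lambda-T\Lambda T^*=\widehat W(X'-L-S)\widehat W^*+\widehat W(S-\widehat S)\widehat W^*+(\widehat S-S)+\{S+V-T(S+V)T^*\},$$
and the last three terms have norm $O(\psi)$. Since $RT\Lambda T^*R^*=I$, we obtain $\|R\widehat\Lambda R^*-I\|\lesssim\psi'$. Thus $\widehat\Lambda$ is invertible and $\|\widehat\Lambda^{-1}-R^*R\|\lesssim\psi'$. Finally, $R^*R=(T^*)^{-1}\Lambda^{-1}T^{-1}$ is within $O(\psi)$ of $\Lambda^{-1}$. The total failure probability is at most $7p^{-3}+3p^{-5}\le1/p$. ∎

*Theorem 3′.* By (B.3), $\|X-\widehat S-L\|\le p\|X-L-S\|_{\max}+\|\widehat S-S\|\lesssim p\psi$. The nonzero eigenvalues of $L$ are at least $p/(2K)\ge2p/\mu$. For small $c$, every discarded eigenvalue of $X-\widehat S$ is therefore $O(p\psi)$ in absolute value. Hence $\|\widehat L-L\|\lesssim p\psi$.

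The spectrum of $\widehat S+V$ lies in $[1/(4K),3K]$, and $\widehat L\succeq0$. So $\|\widehat\Lambda^{-1}\|\lesssim1$. Let $\widehat P$ be the orthogonal projection onto the range of $\widehat L$. The identity $P\Lambda^{-1}=L^\dagger\{I-(S+V)\Lambda^{-1}\}$ gives $\|P\Lambda^{-1}\|\lesssim1/p$. In the same way, $\|\widehat\Lambda^{-1}\widehat P\|\lesssim1/p$. Since $(I-\widehat P)(L-\widehat L)(I-P)=0$,
$$\widehat\Lambda^{-1}-\Lambda^{-1}=\widehat\Lambda^{-1}\big\{\widehat P(L-\widehat L)+(I-\widehat P)(L-\widehat L)P+(S-\widehat S)\big\}\Lambda^{-1}.$$
Each of the three terms contributes $O(\psi)$. ∎

### B.6 Proof of Corollary 1

The operator $\Sigma_\chi$ has finite rank, so its Karhunen–Loève expansion has the form (2). Take $\kappa=1$, $d=K$ and $s=s_p$. Assumptions 2(i), 2(ii), 3′ and 4 hold with $K(K+1)$ in place of $K$, and $\tau\le\omega\lesssim\tau$. Theorem 3′ and Remark 3.1(iii) give $\|\widehat\Omega-\Omega\|\lesssim s_p\tau^{1-q}$.

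The spectrum of $\Omega$ lies in $[0,K/(K+1)]\cup\{1\}$. Choose a smooth, compactly supported $\varphi$ with $\varphi(x)=x/(1-x)$ on the interval and $\varphi(1)=0$. Then $\varphi(\Omega)=\Sigma_y^\dagger$. For self-adjoint operators, $\|e^{itA}-e^{itA'}\|\le|t|\,\|A-A'\|$. Fourier inversion therefore gives $\|\varphi(\widehat\Omega)-\Sigma_y^\dagger\|\lesssim\|\widehat\Omega-\Omega\|$. ∎

### B.7 Proof of Theorem 4

We follow Cai and Zhou (2012) in combining Assouad's method with a mixture over supports. Case 1 below is essentially their family.

*The models.* Let $\phi_0,\phi_1,\dots$ be orthonormal in $\mathbb H$. Let $\gamma_t$ and $e_{ti}$ be independent standard normal variables, independent of $x_t\sim\mathrm N(0,I+\Theta)$ in $\mathbb R^{pd}$. Set
$$\chi_{ti}=\gamma_t\phi_0,\qquad\varepsilon_{ti}=e_{ti}\phi_0+\sqrt\kappa\sum_{a=1}^dx_{tia}\phi_a.\tag{B.5}$$
Take $N$ independent draws and repeat each $M$ times. Even with a second sample, an estimator sees at most $2N$ independent draws.

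Suppose that $\Theta$ has zero diagonal blocks, $\|\Theta\|\le1/2$ and $\max_i\sum_j\|\Theta_{ij}\|^q\le s-1$. Then $\Sigma_{y,ii}=2\phi_0\otimes\phi_0+\kappa\sum_{a=1}^d\phi_a\otimes\phi_a$ for all $i$ and $\Theta$. Its trace is at most $4$ and its effective dimension is at most $1+d/2\le d$. Also $\Sigma_\varepsilon\preceq2D$ and $\Sigma_\varepsilon+\kappa I\succeq D_\kappa/2$. Taking $B=1_p$ or $Q=1_p\phi_0$ shows that the model lies in $\mathcal P\cap\mathcal P'$.

On the coordinates $\phi_1,\dots,\phi_d$, we have $\Sigma_\varepsilon^\circ=(I+\Theta)/2$ and $\kappa\Omega=(2I+\Theta)^{-1}$. Moreover $\mathcal L_\Omega\ge\kappa\|\widehat\Omega-\Omega\|$ and
$$\|\Theta-\Theta'\|\le(5/2)^2\,\|(2I+\Theta)^{-1}-(2I+\Theta')^{-1}\|.$$
Choosing the nearest member of a finite family thus turns any estimator into $\widehat\Theta$, with $\|\widehat\Theta-\Theta\|$ at most $13$ times the loss.

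*Reduction to tests.* In each family, $\Theta$ consists of an $n_1\times n_2$ matrix $A$ and its transpose, placed between two disjoint sets of coordinates. Row $i$ of $A$ is $\sigma_i\theta1_{J_i}^{\mathrm T}$, where $|J_i|=k$. The $\sigma_i$ are independent fair bits, independent of the sets $J_i$.

Condition on all bits and sets except those of row $i$. Let $\Sigma_0$ be the covariance of $x_t$ when $\sigma_i=0$. By Lemma B.2, the $\chi^2$ divergence of the law with $\sigma_i=1$ from the law with $\sigma_i=0$ satisfies
$$1+\chi^2=\mathbb E(1-\theta^21_J^{\mathrm T}\Sigma_0^{-1}1_{J'})^{-2N}\le\mathbb E\exp(4N\theta^2|1_J^{\mathrm T}\Sigma_0^{-1}1_{J'}|).\tag{B.6}$$
Here $J,J'$ are independent copies of $J_i$ under the conditional law. The inequality holds because $\theta^2|1_J^{\mathrm T}\Sigma_0^{-1}1_{J'}|\le2k\theta^2\le1/2$.

Suppose that $\chi^2\le1$. The total variation distance is then at most $1/2$, so any guess of $\sigma_i$ errs with probability at least $1/4$. Guess $\sigma_i=1$ when row $i$ of $\widehat A$ sums to more than $k\theta/2$. With probability at least $1/7$, at least $n_1/8$ guesses are wrong. Applying $\widehat A-A$ to the vector of ones then gives
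$$\|\widehat\Theta-\Theta\|\ge k\theta\sqrt{n_1/(32n_2)}.\tag{B.7}$$

Put $c_0=\sqrt{\eta/8}$. In Cases 1 and 2 take $k=\lfloor s\omega^{-q}/4\rfloor$, so that $\psi/8\le k\omega\le\psi/4$. In both cases each block row of $\Theta$ will have at most $2k$ nonzero blocks, each of norm at most $\omega$. The sparsity condition then holds because $2k\omega^q\le s/2$.

*Case 1: $\omega=\tau$.* Let $n_1=n_2=\lfloor p/2\rfloor$, using the $\phi_1$ coordinates of distinct series, and let $\theta=c_0\tau$. Draw $(J_i)$ uniformly among the systems that cover each column at most $2k$ times. Cyclic intervals show that such systems exist. Then $\|A\|^2\le\|A\|_\infty\|A^{\mathrm T}\|_\infty\le2k^2\theta^2\le1/4$. Given the other sets, $J_i$ is a uniform $k$-subset of the columns not yet covered $2k$ times. There are at least $n_2/2$ such columns.

Let $A_0$ be $A$ with row $i$ set to zero. The block of $\Sigma_0^{-1}$ on the column coordinates is $\sum_{l\ge0}(A_0^{\mathrm T}A_0)^l$. It is symmetric, has nonnegative entries, and has row sums at most $2$. Hence $1_J^{\mathrm T}\Sigma_0^{-1}1_{J'}=\sum_{j\in J'}w_j$, where the $w_j\in[0,2]$ depend on $J$ and sum to at most $2k$.

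By Hoeffding (1963, Theorem 4), the mean of a continuous convex function of a sum sampled without replacement is at most its mean under sampling with replacement. Also $e^{4N\theta^2w}\le1+(w/2)p^\eta$ for $w\in[0,2]$. So the right side of (B.6) is at most
$$(1+2kp^\eta/n_2)^k\le\exp(2k^2p^\eta/n_2)\le2$$
for large $p$, since $k\le p^{1/2-\eta}$. The bound (B.7) is of order $c_0\psi$.

*Case 2: $\omega>\tau$.* Now $s\omega^{2-q}=d/N$, so $k\omega^2\le d/(4N)$. The rows are all $n_1=kd$ coordinates of $k$ series. The columns are the $\phi_1$ coordinates of $n_2=k$ other series, and each $J_i$ contains every column. Let $\theta=c_0\omega/\sqrt d$. Each block has norm at most $c_0\omega$, and $\|A\|\le c_0k\omega\le1/2$. The right side of (B.6) is at most $\exp(8Nk\theta^2)\le e^{2c_0^2}\le2$. Again (B.7) is of order $c_0\psi$. This proves (i).

*Part (ii).* In place of (B.5), take $x_t\sim\mathrm N(0,I+\Theta)$ in $\mathbb R^{m-1}$ and
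$$\chi_{ti}=f_t=\gamma_t\phi_0+\sqrt{\kappa/p}\sum_{a=1}^{m-1}x_{ta}\phi_a,\qquad\varepsilon_{ti}=e_{ti}\phi_0 .$$
Let $n_1=m-2$, $n_2=k=1$ and $\theta=c_0/\sqrt N$. Then $\|\Theta\|\le1/2$, since $m\le N$. As $m\le p$, each $\Sigma_{y,ii}$ has trace at most $3$ and effective dimension at most $2$. The rank of $\Sigma_\chi$ is $m$, which gives (6). The other assumptions are checked as before, so the model lies in $\mathcal P$.

On the span of the vectors $p^{-1/2}1_p\phi_a$, $1\le a<m$, we again have $\kappa\Omega=(2I+\Theta)^{-1}$. The right side of (B.6) is at most $e^{8c_0^2}\le2$, and (B.7) is of order $c_0\sqrt{m/N}$. Together with (i), this proves (ii).

*Part (iii).* Here $\omega=\tau$ for large $p$. The family of Case 1 satisfies (3), since $\sqrt3+s/2\le s$. Between its members, the $\|\cdot\|_{\mathcal S,1}$ distance is at least $\|\Theta-\Theta'\|$. The same reduction applies. ∎

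### B.8 Proof of Proposition 4

Use (B.5) and put $h_{ij}=n^{-1}\sum_tx_{ti}x_{tj}^{\mathrm T}$. On the coordinates $\phi_1,\dots,\phi_d$, the off-diagonal blocks of the standardized error are $(g_{ij}h_{ij}-\Theta_{ij})/2$. Let $\bar g=\mathbb Eg_{12}$ under $\Theta=0$.

Suppose first that $\bar g>1/8$, and take $\Theta=0$. Then $\mathbb P(g_{1j}>1/16)\ge1/16$ for $j\ne1$. Each entry of $\sqrt n\,h_{1j}$ has the law of a standard normal variable times an independent $\sqrt{\chi_n^2/n}$. For an absolute $c_1>0$, its modulus is below $c_1$ with probability at most $1/32$. Each of the $(p-1)d^2$ entries of $(g_{1j}h_{1j})_{j\ne1}$ thus has modulus at least $c_1/(16\sqrt n)$ with probability at least $1/32$. With probability at least $1/64$, a fraction at least $1/64$ of them do. This matrix has $d$ rows, so its squared norm is then at least a constant times $pd/n\ge s^2d/n$.

Suppose now that $\bar g\le1/8$. Let $k=\lfloor s\rfloor-1$ and $\theta=\sqrt{d/n}/8$. Draw $u_1,\dots,u_{2k}$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Put $\Theta_{ij}=\Theta_{ji}^{\mathrm T}=\theta u_iu_j^{\mathrm T}$ for $i\le k<j\le2k$, and set the other blocks to zero. Then $\|\Theta\|=k\theta\le1/8$, so the model lies in $\mathcal P\cap\mathcal P'$.

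Consider one pair $(i,j)$ and average its law over $u_i,u_j$. With primes denoting independent copies, Lemma B.2 bounds its divergence from the null law by
$$1+\chi^2\le\mathbb E\exp\Big\{\frac d{64}\big(\langle u_i,u_i'\rangle^2+\langle u_j,u_j'\rangle^2\big)\Big\}\le\frac{32}{31}.$$
The last step uses that $\sqrt d\,\langle u_i,u_i'\rangle$ is a normalized Rademacher sum. The total variation distance is below $1/8$, so $\mathbb Eg_{ij}\le1/4$.

Given the $u_i$, the variable $u_i^{\mathrm T}h_{ij}u_j$ has mean $\theta$ and variance at most $2/n$. Since $d\ge2048$, we have $\sqrt{2/n}\le\theta/4$. Hence
$$\mathbb E\Big|k^{-1}\sum_{i\le k<j\le2k}g_{ij}\,u_i^{\mathrm T}h_{ij}u_j\Big|\le k\theta/2 .$$
By Markov's inequality, the modulus is at most $3k\theta/4$ with probability at least $1/3$. The quantity inside is the bilinear form of $(g_{ij}h_{ij})$ at two unit vectors, and the same form of $\Theta$ equals $k\theta$. So for some choice of the $u_i$, we have $\mathcal L_\varepsilon\ge k\theta/8$ with probability at least $1/3$. ∎
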